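# Cascaded Permutation Feature Importance (cPFI): Optimal Online Explanations of Changing Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental permutation feature importance (iPFI) explains a model while it is trained on a data stream. We determine how accurate such explanations can be. Suppose that in each step the model changes by at most $\eta$ in mean absolute prediction, and the data distribution by at most $\varepsilon$ in total variation. For bounded losses, the minimax mean squared error at time $t$ has order $1/t+\varepsilon^{2/3}+\eta\log(1/\eta)$. A new model-agnostic estimator, cPFI, attains this rate for every learner, whereas no tuning of iPFI beats $\eta^{2/3}$. We also determine the cost of limited computation. On a stationary stream with $B$ model evaluations per observation, the optimal time-averaged error has order $\eta\log(1/\eta)\,\big(1+\log\log(1/\eta)/B\big)$.

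## 1 Introduction

A model that learns from a data stream changes with every observation, and so does its reliance on each feature. Recomputing permutation feature importance (PFI; Breiman 2001) after each update is too expensive. Fumagalli et al. (2022) therefore introduced iPFI, which exponentially smooths one loss difference per step.

Their main result concerns iPFI averaged over its sampling strategy. With smoothing parameter $\alpha$, the limiting variance is $\mathcal O(\alpha\log(1/\alpha))$ for uniform sampling. It is $\mathcal O(\alpha)+\mathcal O(p)$ for geometric sampling from a reservoir of size $1/p$. A changing model adds a bias, bounded by its distance to earlier models. We sharpen the static result and replace the result for changing models by optimal rates.

**Contribution.** Our results are the following.

- For a static model, a single run of iPFI has variance $\mathcal O(\alpha)$. Both the logarithm and the term $\mathcal O(p)$ can be removed (Theorem 1).
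- For a changing model, iPFI has worst-case error $\Omega(\eta^{2/3})$. Its bias can be constant if the model is trained on the stream being explained (Theorem 2).
- We introduce cPFI and prove that it is minimax optimal at every time, including under concept drift (Theorems 3 and 4).
- We determine the optimal time-averaged error for every evaluation budget, up to constant factors (Theorem 5). Of order $\log\log(1/\eta)$ evaluations per observation are necessary and sufficient to match unlimited computation.

**Related Work.** Fisher, Rudin, and Dominici (2019) analyze batch PFI as a U-statistic. For the incremental method iSAGE, Muschalik et al. (2023) prove variance $\mathcal O(\alpha)$, assuming a static model and replacement values drawn independently from the true distribution. Theorem 1 handles reused observations by an elementary calculation in the style of Blom (1976). Dependence between a learned model and stored observations is a known obstacle in online pairwise learning (Kar et al. 2013). We avoid it by testing models only on later data, as in progressive validation (Blum, Kalai, and Langford 1999).

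The closest tracking methods evaluate two consecutive functions at the same point and damp the accumulated differences. They have been developed for traces (Dharangutte and Musco 2021), for the loss of a stable online learner (Pardeshi, Wilder, and Singh 2025), and for general slowly varying sequences (Gokhale, Khodak, and Silwal 2026). With damping $\alpha$ and one-step differences of second moment $v$, their variance recursion gives order $\alpha+v/\alpha$. This is excellent when all predictions move slightly. For a classifier that changes an $\eta$-fraction of its predictions, however, $v\asymp\eta$, and the bound is at best $\sqrt\eta$.

Our telescoping over time scales comes from multilevel Monte Carlo (Giles 2008) and from the binary tree of Woodruff, Zhang, and Zhang (2022), whose bounds for dynamic traces are tight up to logarithmic factors. In our setting, spreading a constant budget evenly over such a tree gives $\eta\log^2(1/\eta)$. We improve this by a probing rule related to adaptive cluster sampling (Thompson 1990), with the weights of Horvitz and Thompson (1952). Its analysis and the matching lower bounds are our main technical contributions. The lower bounds use the van Trees inequality (Gill and Levit 1995) and the one-time pads of adaptive data analysis (Hardt and Ullman 2014). The exponent of $\varepsilon$ is classical (Barve and Long 1997).

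## 2 Global Feature Importance

Let $Z_t=(X_t,Y_t)\sim\mathbb P_t$, $t\ge0$, be independent observations with $X_t\in\mathbb R^d$. A learner produces models $h_t$, each a function of $Z_0,\dots,Z_{t-1}$ and an independent random seed. Fix a nonempty feature set $S$ with nonempty complement $\bar S$. For $z=(x,y)$ and $z'=(x',y')$, put
$$\lambda(h;z,z'):=\|h(x^{(\bar S)},x'^{(S)})-y\|-\|h(x)-y\|.$$
With $\mathbb Q_t:=\mathbb P_t\otimes\mathbb P_t$, the feature importance (FI) of $S$ is $\phi_t(h):=\mathbb E_{\mathbb Q_t}[\lambda(h)]$. We omit the index $t$ for iid streams.

**Model change.** We use the sum of the two distances $\Delta$ and $\Delta_S$ of Fumagalli et al. (2022):
$$\rho_t(h,h'):=\mathbb E_{\mathbb Q_t}\Big[\|h(X)-h'(X)\|+\|h(X^{(\bar S)},X'^{(S)})-h'(X^{(\bar S)},X'^{(S)})\|\Big].$$
The triangle inequality gives $\mathbb E_{\mathbb Q_t}|\lambda(h)-\lambda(h')|\le\rho_t(h,h')$.

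Let $\mathcal M(\eta,\varepsilon)$ be the class of pairs of a stream and a learner such that all losses lie in $[0,1]$ and, for all $t$,
$$\rho_t(h_t,h_{t+1})\le\eta\ \text{ almost surely},\qquad \mathrm{TV}(\mathbb P_t,\mathbb P_{t+1})\le\varepsilon .$$
Nothing else is assumed. In particular, the learner may memorize observations or have prior knowledge of the distribution.

**Explainers.** At time $t$, an explainer has seen $Z_0,\dots,Z_t$ and may evaluate any of $h_0,\dots,h_t$ at any input. It may be randomized and adaptive, and its memory is unlimited. It knows neither the distribution nor the learner. It outputs $\hat\Phi_t$, with error
$$\mathrm{MSE}_t:=\mathbb E\big[(\hat\Phi_t-\phi_t(h_t))^2\big].$$

Throughout, $c$, $C$ and the constants in $\asymp$ are positive and absolute, and $0\log(1/0):=0$. All lower bounds use binary labels and only two features, one in $\bar S$ and one in $S$.

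## 3 Incremental Permutation Feature Importance

At each time $s\ge t_0\geq1$, iPFI draws an index $\varphi_s<s$ independently of the data and computes $\hat\lambda_s:=\lambda(h_s;Z_s,Z_{\varphi_s})$. It sets $\hat\phi_{t_0}:=\hat\lambda_{t_0}$ and
$$\textbf{iPFI: }\quad\hat\phi_t:=(1-\alpha)\hat\phi_{t-1}+\alpha\hat\lambda_t .$$
*Uniform sampling* draws the $\varphi_s$ independently and uniformly. *Geometric sampling* reads a uniform slot of a reservoir of size $1/p$, and then overwrites an independent uniform slot with $Z_s$. The *expected iPFI* is $\mathbb E_\varphi[\hat\phi_t]$. All proofs are given in the supplement.

**Static Model.** The first result strengthens Theorem 3 of Fumagalli et al. (2022) under the same hypothesis.

**Theorem 1 (Variance for static Model).** *Let the stream be iid, $h_t\equiv h$, and $\sigma^2:=\mathbb V[\lambda(h;Z_1,Z_0)]<\infty$. For both sampling strategies, every reservoir size and every $t\ge t_0$, iPFI is unbiased and*
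$$\mathbb V[\hat\phi_t]\le6\sigma^2\Big(\frac{\alpha}{2-\alpha}+(1-\alpha)^{2(t-t_0)}\Big).$$
*The same holds for the expected iPFI.*

**Changing Model.** Two obstacles now appear. The model has been trained on $Z_{\varphi_s}$, and an average over past models lags behind the current one.

**Theorem 2 (Limits of iPFI).** *Fix any $\alpha$, any sampling strategy and any $t\ge t_0$. The following hold for iPFI and for the expected iPFI.*

1. *Some instance in $\mathcal M(0,0)$ has bias $1$.*
2. *For $0<\eta\le1$, some instance in $\mathcal M(\eta,0)$ with nonrandom models has $\mathrm{MSE}_t\ge\eta^{2/3}/64$.*

By part 1, the bias bound in Theorem 4 of Fumagalli et al. (2022) needs a further assumption, such as independence of the models from the stream.

## 4 Cascaded Permutation Feature Importance

An old model can be explained accurately, because much fresh data has arrived since it was trained. A recent model has little fresh data, but it rarely disagrees with a slightly older one. We chain these comparisons.

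Group the stream into *rounds* $W_s:=(Z_{2s},Z_{2s+1})$. Choose integers $N_0\ge1$, $b\ge2$ and $K\ge0$. Level $j\in\{0,\dots,K\}$ cuts the rounds into blocks of length $N_j:=N_0b^j$. It keeps a frozen model $g_j$, a running sum $m_j$, and a published pair $(\bar g_j,\bar m_j)$ of a model and its estimated FI. Initially, for all $j\le K+1$, we set $\bar m_j=0$ and let $\bar g_j$ be a constant model, for which $\lambda\equiv0$.

> **Algorithm 1: cPFI in round $s$.** For $j=0,1,\dots,K$, in this order:
>
> 1. If $N_j$ divides $s$, set $g_j\gets h_{2s}$ and $m_j\gets0$.
> 2. Compute the increment $\lambda(g_j;W_s)-\lambda(\bar g_{j+1};W_s)$, divide it by $N_j$, and add it to $m_j$.
> 3. If $N_j$ divides $s+1$, set $(\bar g_j,\bar m_j)\gets(g_j,\ \bar m_{j+1}+m_j)$.
>
> The output $\hat\Phi_t$ is $\bar m_0$ after the last complete round.

The algorithm stores $2K+2$ models and uses $2K+1$ evaluations per observation.

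For a closed form, put $c_{-1}:=\lfloor(t+1)/2\rfloor$ and $c_j:=N_j(\lfloor c_{j-1}/N_j\rfloor-1)$. For $t\ge2N_0-1$, let $J\le K$ be the last level with $c_J\ge0$. Put $d_j:=\lambda(h_{2c_j})-\lambda(h_{2c_{j+1}})$ for $j<J$, and $d_J:=\lambda(h_{2c_J})$. Then
$$\textbf{cPFI: }\quad\hat\Phi_t=\sum_{j=0}^J\frac1{N_j}\sum_{s=c_j}^{c_j+N_j-1}d_j(W_s).\tag{1}$$

### 4.1 Lazy Evaluation

In most rounds, most stored models agree. *Lazy cPFI* with budget $B\ge1$ probes a few of them and evaluates the rest only if it finds a disagreement. It uses $N_0=1$, $b=2$ and $K=\lfloor\log_2(1/\eta)\rfloor$.

In round $s$, draw $\zeta_s$ uniformly from $[0,1]$. For $0\le u\le s$, let $e_u\in\{-1,0,1\}$ be $\lambda(h_{2u};W_s)$ with each of its two losses $\ell$ replaced by $\mathbf 1\{\ell>\zeta_s\}$. Put $e_u:=0$ for $u<0$. The two models of level $i$ come from rounds $a_i:=2^i\lfloor s/2^i\rfloor$ and $a_i':=a_i-2^i$. Define
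$$A_s:=\{0\le i\le K:\ e_{a_i}\ne e_s\text{ or }e_{a'_i}\ne e_s\},\qquad q_s:=1-\Big(1-\frac{|A_s|}{K+1}\Big)^{\lceil B\rceil}.\tag{2}$$

With probability $55/56$, the round makes no evaluations and all increments are zero. This only normalizes the cost. Otherwise the increments are obtained as follows.

1. Compute $e_s$ and $e_{a_K}$. The increment of level $K$ is $56\,e_{a_K}$.
2. Draw $\lceil B\rceil$ levels independently and uniformly, and test whether they belong to $A_s$.
3. If one does, evaluate all stored models, which reveals $q_s$. The increment of level $j<K$ is then $56\,(e_{a_j}-e_{a'_{j+1}})/q_s$. If none does, these increments are zero.

### 4.2 Theoretical Results of Estimation Quality

**Arbitrary Learners.** Every model in (1) is evaluated only on data that it has not seen.

**Theorem 3 (Bias and Variance of cPFI).** *On $\mathcal M(\eta,\varepsilon)$, for $t\ge2N_0-1$,*
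$$\mathrm{MSE}_t\le C\Big(\frac bt+\frac1{N_K}+(N_0\eta)^2+(N_K\varepsilon)^2+\sum_{j<K}\min\Big\{b(\eta+\varepsilon),\frac1{N_j}\Big\}\Big).\tag{3}$$
*On an iid stream, $\hat\Phi_t-\phi(h_{2c_0})$ has mean zero and variance $\sum_{j\le J}\mathbb E\big[\mathbb V_W[d_j(W)]\big]/N_j$, where $W$ is a fresh pair of observations. The delay satisfies $t-2c_0\le4N_0-2$.*

With $K=0$, the bias is at most $\mathbb E[\rho(h_{2c_0},h_t)]$ and the variance above is at most $1/N_0$. This is the type of guarantee sought for iPFI, now valid for every learner.

Each further level improves the rate. Fix $K$, let $\varepsilon=0$ and $0<\eta<1$, and take $b=\lceil\eta^{-1/(2K+3)}\rceil$ and $N_0=b^{K+2}$. For $t\ge2b^{2K+3}$, (3) gives
$$\mathrm{MSE}_t=\mathcal O_K\big(\eta^{(2K+2)/(2K+3)}\big).$$
Thus three evaluations per observation, compared with two for iPFI, already yield $\eta^{4/5}$.

**Optimal Error.** Using all dyadic scales gives the best possible rate.

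**Theorem 4 (Minimax Error for changing Model).** *For all $\eta,\varepsilon\in[0,1/2]$ and $t\ge1$,*
$$\inf_{\text{explainers}}\ \sup_{\mathcal M(\eta,\varepsilon)}\mathrm{MSE}_t\ \asymp\ \frac1t+\varepsilon^{2/3}+\eta\log\frac1\eta .$$
*The rate is attained for all $t$ and $\eta$ simultaneously by cPFI with $N_0=1$, $b=2$ and $K=\lfloor\log_2\varepsilon^{-2/3}\rfloor$.*

For $\varepsilon=0$ this means $K=\infty$, so there is nothing to tune. Levels that have not finished a block share the same state, so only $\mathcal O(\log t)$ levels are stored.

**Limited Computation.** An explainer has *budget $B$* on horizon $T$ if, on every instance of the class, it makes at most $BT$ evaluations in expectation during times $0,\dots,T-1$.

**Theorem 5 (Minimax Error under a Budget).** *There is $\eta_0>0$ such that for all $0<\eta\le\eta_0$, $T\ge1/\eta$ and $B\ge1$,*
$$\inf_{\text{budget }B}\ \sup_{\mathcal M(\eta,0)}\ \frac1T\sum_{t<T}\mathrm{MSE}_t\ \asymp\ \eta\log\frac1\eta\,\Big(1+\frac{\log\log(1/\eta)}{B}\Big).$$
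*The rate is attained by lazy cPFI, which stores $\mathcal O(\log(1/\eta))$ models.*

**Summary.** Exponential smoothing pays at least as much for model change as any method must pay for concept drift, namely the exponent $2/3$. Model change is in fact much cheaper, because an old model can be stored and tested again. Even at iPFI's own average cost of two evaluations per observation, the time-averaged error is of order $\eta\log(1/\eta)\log\log(1/\eta)$, and both logarithmic factors are necessary.

## 5 Conclusion and Future Work

We sharpened the variance bound for iPFI and determined the optimal error of online feature importance for arbitrary learners, with and without an evaluation budget. The results are theoretical, and the constants are not optimized. Theorems 3–5 assume bounded losses. The hard learners in the lower bounds have knowledge of the distribution that the explainer lacks, so particular learners may allow smaller errors. Two questions remain open: the optimal error under a budget at each individual time, and the optimal error with a fixed number of stored models.

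---

# Technical Supplement

## A Proofs for iPFI

Write $\hat\phi_t=\sum_{s=t_0}^tw_s\hat\lambda_s$. The weights are nonnegative and sum to one, and $\|w\|^2:=\sum_sw_s^2\le\alpha/(2-\alpha)+(1-\alpha)^{2(t-t_0)}$.

### Proof of Theorem 1

Let $g(z'):=\mathbb E[\lambda(h;Z,z')]-\phi(h)$ and $\sigma_g^2:=\mathbb V[g(Z)]$. Given the sampled indices, the variables $\hat\lambda_s-\phi(h)-g(Z_{\varphi_s})$ are martingale differences of variance $\sigma^2-\sigma_g^2$. The remaining sum is centered, with
$$\mathbb V\Big[\sum_sw_sg(Z_{\varphi_s})\Big]=\sigma_g^2\sum_{s,s'}w_sw_{s'}\,\mathbb P(\varphi_s=\varphi_{s'}).$$

Let $s\ne s'$. Under geometric sampling, a collision requires a slot to survive $|s-s'|$ updates and then be drawn again. This has probability $p(1-p)^{|s-s'|}$. The symmetric collision matrix therefore has row sums at most $3$, and the double sum is at most $3\|w\|^2$.

Under uniform sampling, the collision probability is $1/\max(s,s')$. We use the inequality $\sum_{s,s'\ge1}w_sw_{s'}/\max(s,s')\le4\|w\|^2$ (Hardy, Littlewood, and Pólya 1952, Theorem 341). Including the diagonal, the double sum is at most $5\|w\|^2$.

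In both cases $\mathbb V[\hat\phi_t]\le\big(\sqrt{\sigma^2-\sigma_g^2}+\sqrt5\,\sigma_g\big)^2\|w\|^2\le6\sigma^2\|w\|^2$. Jensen's inequality gives the claim for the expected iPFI. ∎

### Proof of Theorem 2

Let $X=(U,V)$, where $V$ is the feature in $S$.

*Part 1.* Let $X$ be uniform on $[0,1]^2$ and $Y=0$. Put $h_s(u,v):=\mathbf 1\{v\in\{V_0,\dots,V_{s-1}\}\}$. Every model vanishes almost everywhere, so all distances and importances are zero. However, $\hat\lambda_s=1$ almost surely.

*Part 2.* Let $U$ be uniform on $[0,1]$, let $V$ be an independent fair bit, and let $Y=V$. With $\oplus$ denoting addition modulo 2, put
$$h_s(u,v):=v\oplus\mathbf 1\{u<\theta_s\},\qquad\theta_s:=\max\{\tfrac14,\ \tfrac12-\tfrac\eta2(t-s)_+\}.$$
Then $\rho(h_s,h_{s+1})\le\eta$ and $\phi(h_t)=0$. Given all $U_r$, the mean of $\hat\lambda_s$ is $\frac12-\mathbf 1\{U_s<\theta_s\}$. By Jensen's inequality, both estimators satisfy
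$$\mathrm{MSE}_t\ge\tfrac3{16}\|w\|^2+\Big(\sum_sw_s(\tfrac12-\theta_s)\Big)^2 .$$
Let $k:=\lceil\eta^{-2/3}\rceil\le2\eta^{-2/3}$. If the last $k$ weights sum to at least $1/2$, the first term is at least $3/(64k)$. Otherwise the second term is at least $\frac14\min\{1/4,\eta k/2\}^2$. Both quantities are at least $\eta^{2/3}/64$. ∎

## B Proofs of the Upper Bounds

### Proof of Theorem 3

By definition, $N_j\le c_{j-1}-c_j\le2N_j-1$. Hence the blocks in (1) are disjoint. Since $t\le2c_{-1}$, we also have
$$t-2c_0\le4N_0-2,\qquad t-2c_j<8N_j.\tag{4}$$

The function $d_j$ is determined before its block starts. Let $\mu_s:=\mathbb P_{2s}\otimes\mathbb P_{2s+1}$. The terms $d_j(W_s)-\mathbb E_{\mu_s}[d_j]$, ordered by $s$, are therefore martingale differences. Moreover, $\sum_jd_j=\lambda(h_{2c_0})$. This proves the statement on iid streams.

In general, let $E_t$ be the sum of these martingale differences with weights $1/N_j$. Then
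$$\hat\Phi_t-\phi_t(h_t)=E_t+\sum_{j\le J}\frac1{N_j}\sum_s\big(\mathbb E_{\mu_s}-\mathbb E_{\mathbb Q_t}\big)[d_j]+\big(\phi_t(h_{2c_0})-\phi_t(h_t)\big).\tag{5}$$
We have $\mathrm{TV}(\mathbb Q_r,\mathbb Q_{r+1})\le2\varepsilon$ and $|\lambda(h)-\lambda(h')|\in[0,2]$. Induction on $r'\ge r$ thus gives
$$\mathbb E_{\mathbb Q_{r'}}|\lambda(h_{r'})-\lambda(h_r)|\le(r'-r)(\eta+4\varepsilon).\tag{6}$$

By (4) and (6), the last term of (5) is at most $4N_0(\eta+4\varepsilon)$ in absolute value. In block $j$ we have $\mathrm{TV}(\mu_s,\mathbb Q_t)\le16N_j\varepsilon$ and $|d_j|\le2$. The middle term is therefore at most $\sum_j64N_j\varepsilon\le128N_K\varepsilon$ in absolute value.

It remains to bound $\mathbb E[E_t^2]$. For $j<J$, use (6) and $\mathrm{TV}(\mu_s,\mathbb Q_{2c_j})\le4N_j\varepsilon$ to obtain
$$\mathbb E_{\mu_s}|d_j|\le4bN_j(\eta+4\varepsilon)+8N_j\varepsilon\le4bN_j(\eta+5\varepsilon).$$
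As $d_j^2\le\min\{2|d_j|,4\}$, level $j$ contributes at most $\min\{8b(\eta+5\varepsilon),4/N_j\}$. Level $J$ contributes at most $1/N_J$. Either $J=K$, or $c_{J+1}<0$ and (4) gives $1/N_J\le8b/t$. Together these bounds prove (3). ∎

### Proof of the upper bound in Theorem 4

For $x\in[0,1/2]$ we have $\sum_{j\ge0}\min\{x,2^{-j}\}\le Cx\log(1/x)$. The sum in (3) is thus at most $C(\eta\log(1/\eta)+\varepsilon^{2/3})$. Also $\eta^2\le C\eta\log(1/\eta)$, and the choice of $K$ gives $1/N_K+(N_K\varepsilon)^2\le C\varepsilon^{2/3}$. If $\varepsilon=0$, apply (3) with any finite $K$ such that $2^K>t$, which gives the same output at time $t$. ∎

### Proof of the upper bound in Theorem 5

The key is a deterministic fact. On average over time, a disagreement at a low level is visible at many levels.

**Lemma 1.** *Let $(e_u)_{u<R}$ be any sequence with $\Gamma$ changes of value. Define $A_s$ from this single sequence by (2), and let $H:=\sum_{k=1}^{K+1}1/k$. For every $x\ge0$,*
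$$\sum_{0\le s<R:\ A_s\ne\emptyset}2^{-\min A_s}\Big(1+\frac x{|A_s|}\Big)\le2\Gamma\,(K+1+xH).$$

*Proof.* Let $j=\min A_s$, and choose $u\in\{a_j,a'_j\}$ with $e_u\ne e_s$. Consider the maximal interval containing $u$ on which the sequence is constant. Let $\tau$ be the first index after this run, so that $u<\tau\le s$. Let $i^*\le K$ be the largest $i$ such that the run contains a multiple of $2^i$. Then $i^*\ge j$, and $i^*$ depends only on the run.

We claim that $\{j,\dots,i^*\}\subseteq A_s$. For such an $i$, let $u_i$ be the largest multiple of $2^i$ below $\tau$. It lies in the run, because the run contains a multiple of $2^i$. Since $a_i'\le a_j'\le u<\tau$, we have $a_i'\le u_i\le s$. Hence $u_i\in\{a_i',a_i\}$. As $e_{u_i}=e_u\ne e_s$, the claim follows.

Charge $s$ to the pair consisting of the run and $j$. Since $\tau\le s<u+2^{j+1}$, each pair is charged at most $2^{j+1}$ times. One run therefore contributes at most
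$$\sum_{j=0}^{i^*}2\Big(1+\frac x{i^*-j+1}\Big)\le2(K+1+xH).$$
Exactly $\Gamma$ runs are followed by a change. □

Let $R:=\lfloor T/2\rfloor$ and $B':=\lceil B\rceil$. For $\ell,\ell'\in[0,1]$, the indicators $\mathbf 1\{\ell>\zeta_s\}$ and $\mathbf 1\{\ell'>\zeta_s\}$ differ with probability $|\ell-\ell'|$. In round $s$ we thus have
$$\mathbb P(e_u\ne e_{u+1})\le2\eta\qquad(0\le u<s).\tag{7}$$

*Cost.* By (7), $\mathbb P(i\in A_s)\le\mathbf 1\{s<2^i\}+2^{i+2}\eta$. Since $2^K\le1/\eta\le T$, we get $\sum_{s<R}\mathbb E|A_s|\le2T+8R\le6T$.

A round that is not skipped makes at most $4+4B'$ evaluations in steps 1 and 2. It makes at most $4(K+1)$ more with conditional probability $q_s\le B'|A_s|/(K+1)$. The expected total is therefore at most $(2T+2B'T+24B'T)/56\le BT$.

*Error.* If $e_{a_j}\ne e_{a'_{j+1}}$, then $j$ or $j+1$ lies in $A_s$, so $q_s>0$. Averaging over the skipping, the probes and $\zeta_s$ shows that each lazy increment has the increment of Algorithm 1 as its conditional mean. Hence $\hat\Phi_t-\phi(h_{2c_0})$ is again a sum of martingale differences over disjoint blocks.

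The squared increment has mean at most $56$ at level $K$. At a level $j<K$, it has mean at most $56\cdot4\,\mathbb E[\mathbf 1\{j\ge\min A_s-1\}/q_s]$. Here and below, terms with $A_s=\emptyset$ are zero.

The maps $t\mapsto c_0$ and $c_j\mapsto c_{j+1}$ are at most two-to-one. A block of level $j$ is therefore used at no more than $2^{j+1}$ times $t$, each time with squared weight $4^{-j}$. Consequently,
$$\sum_{1\le t<T}\mathbb E\big[(\hat\Phi_t-\phi(h_{2c_0}))^2\big]\le112\sum_{s<R}\Big(2^{-K}+16\,\mathbb E\Big[\frac{2^{-\min A_s}}{q_s}\Big]\Big).\tag{8}$$
The inequality $(1-y)^{B'}\le1/(1+B'y)$ on $[0,1]$ gives $1/q_s\le1+(K+1)/(B|A_s|)$.

The pair $(W_s,\zeta_s)$ is independent of $h_0,\dots,h_{2s}$. So the law of each $A_s$ is unchanged if, for all $s$, we replace this pair by one common copy $(W,\zeta)$ independent of all models. After the replacement, all $A_s$ come from a single sequence. By (7), its expected number of changes is at most $1+2\eta R\le2\eta T$.

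Lemma 1 with $x=(K+1)/B$ now bounds (8) by $C\eta T(K+1)(1+H/B)$. Finally, $|\phi(h_{2c_0})-\phi(h_t)|\le2\eta$, and time $0$ contributes at most $1\le\eta T$. Since $H\le1+\log(K+1)$, the claim follows. ∎

## C Proofs of the Lower Bounds

We first reduce the problem to reading bits of random sequences. One prior then yields both logarithmic factors.

### C.1 Reduction to Bit Sequences

Let $\xi$ be a random parameter. Given $\xi$, let $e^0,\dots,e^{T-1}$ be iid sequences with law $\Pi_\xi$ on $\{0,1\}^{\{0,\dots,T-1\}}$. At time $t$, a *reader* may adaptively read bits $e^s_r$ with $r\le s\le t$. It then outputs an estimate $\hat\psi_t$ of $\psi_t(\xi):=\Pi_\xi(e_t=1)$. Its Bayes risk is $\mathcal R_t:=\mathbb E[(\hat\psi_t-\psi_t(\xi))^2]$.

**Lemma 2.** *Let $\eta>0$, and suppose that $\Pi_\xi(e_r\ne e_{r+1})\le\eta/4$ for all $\xi$ and $r$. For every explainer and every $\delta>0$, there is a reader such that*
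$$\sum_t\mu_t\mathcal R_t\le\sup_{\mathcal M(\eta,0)}\sum_t\mu_t\,\mathrm{MSE}_t+\delta$$
*for all probability vectors $\mu$. If the explainer has budget $B$, the reader makes at most $BT+\delta$ reads in expectation.*

*Proof.* We may clip the explainer's outputs to $[-1,1]$. Draw $\xi$, then iid sequences $e(1),\dots,e(M)$ from $\Pi_\xi$, and independent uniform keys $\kappa(1),\dots,\kappa(M)\in\{0,1\}^T$. These define an instance as follows.

Let $I_s$ be uniform on $\{1,\dots,M\}$ and let $V_s$ be an independent fair bit. Put $X_s=(U_s,V_s)$ with $U_s=(I_s,\kappa(I_s))$, and $Y_s=V_s$. The feature in $S$ is $V$. Pairs of an index and a key are encoded as real numbers.

Let $\tilde e_r(i):=0$ if $i\in\{I_0,\dots,I_{r-1}\}$, and $\tilde e_r(i):=e_r(i)$ otherwise. Define
$$\chi_r(i):=\tilde e_r(i)\oplus\kappa_r(i),\qquad h_r((i,\kappa),v):=v\oplus\chi_r(i)\oplus\kappa_r .$$
The model is zero on all other inputs and stays fixed after time $T-1$.

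On the support of the data, $h_r=v\oplus\tilde e_r(i)$. Therefore
$$\phi(h_r)=\frac12-\frac1M\sum_i\tilde e_r(i),\qquad\rho(h_r,h_{r+1})\le\frac2M\big(1+\#\{i:e_r(i)\ne e_{r+1}(i)\}\big).$$
Let $M\to\infty$. With probability tending to one, the instance lies in $\mathcal M(\eta,0)$ and $I_0,\dots,I_{T-1}$ are distinct. Moreover, $\phi(h_t)-(\frac12-\psi_t(\xi))\to0$ in $L^2$.

The reader simulates this experiment conditioned on distinct indices, with $e(I_s)=e^s$. Given the sequences and indices, the pairs $(\chi_r(i),\kappa_r(i))$ are independent, and each is uniform among the two pairs of parity $\tilde e_r(i)$. An observation discloses a key, and an evaluation discloses at most one bit $\chi_r(i)$.

The reader generates the first disclosed bit of each pair by a fair coin. The second is needed only if $i=I_s$ has been observed and $h_r$ has been evaluated at index $i$. The parity is then $0$ if $r>s$, and the readable bit $e^s_r$ if $r\le s$. Thus the simulation is exact. The number of reads is at most the number of evaluations, and at most $T^2$.

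The reader outputs $\frac12-\hat\Phi_t$. Errors and read counts are bounded independently of $M$, so the exceptional events contribute $o(1)$. Taking $M$ large proves the lemma. □

### C.2 Information in Adaptive Reads

Let $\partial$ be a fixed directional derivative in $\xi$. Given $\xi$, let $\omega_s$ be independent states. Their laws $\nu_s$ are smooth in $\xi$ and have fixed finite supports, which include a *null* state of probability at least $1/2$.

A *test* names an index $s$ and a set of non-null states. It reveals $\omega_s$ if $\omega_s$ lies in the set, and otherwise reveals only that it does not. Let $G_s$ be the union of the sets tested on $s$, and put $D_s(\omega):=(\partial\nu_s(\omega))^2/\nu_s(\omega)$.

**Lemma 3.** *For any adaptive procedure with boundedly many tests, the Fisher information of its transcript in direction $\partial$ is at most $4\,\mathbb E\sum_s\sum_{\omega\in G_s}D_s(\omega)$.*

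*Proof.* Condition on the procedure's own randomness. The state vectors consistent with a transcript form a product set. Hence the states are independent given the transcript. The score is $\sum_s\sigma_s$, where
$$\sigma_s:=\mathbb E[\partial\log\nu_s(\omega_s)\mid\text{transcript}].$$
For $s\ne s'$, conditional independence gives $\mathbb E[\sigma_s\sigma_{s'}]=\mathbb E[\partial\log\nu_s(\omega_s)\,\partial\log\nu_{s'}(\omega_{s'})]=0$.

Fix all states other than $\omega_s$. The runs with $\omega_s=\omega$ and with $\omega_s$ null coincide until a test on $s$ contains $\omega$. Thus
$$\mathbb P(\omega\in G_s\mid\omega_s=\omega)=\mathbb P(\omega\in G_s\mid\omega_s\text{ null})\le2\,\mathbb P(\omega\in G_s).$$
It follows that $\mathbb E[\sigma_s^2\mathbf 1\{\omega_s\in G_s\}]\le2\,\mathbb E\sum_{\omega\in G_s}D_s(\omega)$.

If $\omega_s\notin G_s$, then $\sigma_s=-\sum_{\omega\in G_s}\partial\nu_s(\omega)/(1-\nu_s(G_s))$. Cauchy–Schwarz and $\nu_s(G_s)\le1/2$ give $\sigma_s^2\le2\sum_{\omega\in G_s}D_s(\omega)$. Adding the two cases proves the claim. □

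### C.3 The Prior

Let $\eta\le\eta_0$, with $\eta_0$ small enough for the estimates below. Put
$$L:=\lfloor\tfrac15\log_2(1/\eta)\rfloor,\qquad n:=2^{4L},\qquad\gamma:=\frac{\eta}{12L}.$$
The horizon contains one or more disjoint *periods* of length $5n$, outside which all bits are zero. Different periods have independent parameters and independent bits. We describe one period, measuring time from its start.

Let the coordinates $\xi_{i,j,m}$ be iid with density $\cos^2(\pi x/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$. For $3L<i\le4L$ and $n\le u<4n$, put
$$\theta_{i,u}:=\frac12+\frac1{4L}\sum_{j=3L}^{4L-1}\xi_{i,j,\lfloor u/2^j\rfloor}\in\Big[\frac14,\frac34\Big].$$

Within the period, a sequence has at most one *pulse*, that is, one interval $[\beta,\beta')$ of ones. Each pair $(i,u)$ is selected with probability $\gamma$. With the remaining probability $1-n\eta/4\ge1/2$, there is no pulse. Given $(i,u)$, the start $\beta$ is uniform on the integers in $[u-2^i,u)$. Independently,
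$$\beta'=\begin{cases}u&\text{with probability }1-\theta_{i,u},\\ u+2^i&\text{with probability }\theta_{i,u}.\end{cases}$$
A pulse starts at a given time with probability at most $L\gamma$, and ends there with probability at most $2L\gamma$. As $3L\gamma=\eta/4$, Lemma 2 applies. We call the times $t\in[2n,3n)$ of each period *central*.

**Proposition 1.** *For this prior, every reader satisfies the following.*

1. *At every central time, $\mathcal R_t\ge c\,\eta L$.*
2. *Suppose that at least $T/10$ times are central and that the expected number of reads is at most $2BT$, where $B\ge1$. Then $\frac1T\sum_t\mathcal R_t\ge c\,\eta L(\log L)/B$.*

*Proof.* We may assume that no bit is read twice. Fix a central time $t$.

*Step 1: a direction.* Choose weights $w_k\in[0,1]$ for the integers $k\in[\sqrt L,L/2]$, and let $\bar w$ be their sum. Let
$$\mathcal P:=\{(i,j):3L\le j<i\le4L,\ \sqrt L\le i-j\le L/2\}.$$
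Each admissible difference $k=i-j$ occurs at least $L/2$ times in $\mathcal P$.

The blocks $\Lambda_j:=\{u:\lfloor u/2^j\rfloor=\lfloor t/2^j\rfloor-2\}$ are pairwise disjoint. For $(i,j)\in\mathcal P$ and $u\in\Lambda_j$,
$$0<t-u<3\cdot2^j\le2^{i-1}.\tag{9}$$

Let $v$ have the entry $4Lw_{i-j}2^{-j}$ at coordinate $(i,j,\lfloor t/2^j\rfloor-2)$ for each $(i,j)\in\mathcal P$, and zeros elsewhere. Let $\partial$ be the derivative along $v$. Then $\partial\theta_{i,u}=w_{i-j}2^{-j}$ if $u\in\Lambda_j$ with $(i,j)\in\mathcal P$, and $\partial\theta_{i,u}=0$ otherwise.

Up to a constant, $\psi_t$ equals $\gamma\sum_i\sum_{t-2^i<u\le t}\theta_{i,u}$. For large $L$ we therefore have
$$\partial\psi_t=\gamma\sum_{\mathcal P}w_{i-j}\ge\frac{\gamma L\bar w}2,\qquad\pi^2\|v\|^2\le16\pi^2L^42^{-6L}\le\gamma.\tag{10}$$

*Step 2: states.* Give the reader all parameters and bits of the other periods. For $0\le s\le t$, define the state $\omega_s$ of sequence $e^s$ to be

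- null, if no pulse has started by time $s$;
- the *open* state $(i,\beta)$, if $\beta\le s<\beta'$;
- the *closed* state $(i,\beta,\beta')$, if $\beta'\le s$.

The state determines all readable bits of $e^s$ in the period. Whenever a read returns one, we add the full state to the transcript. Reads then become tests in the sense of Lemma 3. Let $G_s$ refer to the reads made by time $t$.

Consider a closed state. If $\beta'-\beta>2^i$, then $u=\beta'-2^i\le t-2^i$, so $D_s=0$ by (9). Otherwise $u=\beta'$ and $\nu_s=\gamma2^{-i}(1-\theta_{i,u})$, so
$$D_s(i,\beta,u)\le4\gamma2^{-i}(\partial\theta_{i,u})^2.\tag{11}$$

An open state has probability
$$\nu_s(i,\beta)=\gamma2^{-i}\sum_{u\in(\beta,\beta+2^i]\cap[n,4n)}\big(\mathbf 1\{s<u\}+\theta_{i,u}\mathbf 1\{u\le s<u+2^i\}\big).$$
Its derivative lies in $[0,\gamma2^{-i}L]$. It vanishes unless some $u$ with $\partial\theta_{i,u}\ne0$ satisfies $\beta<u\le\min\{s,\beta+2^i\}$. By (9), this leaves at most $3\cdot2^{i-\sqrt L}$ values of $s$ and $2^{i+1}$ values of $\beta$, and it forces $\beta+2^i>t-2^{i-1}$.

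In that case, the interval $(\max\{\beta,t-2^i\},\beta+2^i]$ contains at least $2^{i-1}$ integers, all in $[n,4n)$. Each contributes at least $1/4$ to the sum, so $\nu_s(i,\beta)\ge\gamma/8$. Summing over $i$, $s$ and $\beta$ gives, for large $L$,
$$\sum_s\sum_{\omega\text{ open}}D_s(\omega)\le48\gamma L^32^{-\sqrt L}\le\gamma.\tag{12}$$

*Step 3: the van Trees inequality.* Let $\Sigma$ be $\partial\log$ of the joint density of $\xi$ and the transcript. The prior density vanishes on the boundary, and $\partial\psi_t$ is constant. Integration by parts thus gives $\mathbb E[(\hat\psi_t-\psi_t)\Sigma]=\partial\psi_t$. Moreover, $\mathbb E[\Sigma^2]$ equals $\pi^2\|v\|^2$ plus the mean Fisher information of the transcript.

Put $F_t:=\sum_s\sum_{\omega\in G_s\text{ closed}}D_s(\omega)$. Cauchy–Schwarz, Lemma 3, (10) and (12) yield
$$\mathcal R_t\ge\frac{(\gamma L\bar w/2)^2}{5\gamma+4\,\mathbb E[F_t]}.\tag{13}$$

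*Step 4: unlimited reads.* Take $w_k=1$, so that $\bar w\ge L/4$. For $(i,j)\in\mathcal P$ there are $2^j$ values of $u\in\Lambda_j$. For each of them there are $2^i$ values of $\beta$ and at most $3\cdot2^j$ values of $s\in[u,t]$. By (11), $F_t\le12\gamma|\mathcal P|\le12\gamma L^2$. Now (13) gives $\mathcal R_t\ge c\gamma L^2$, which is part 1.

*Step 5: limited reads.* Take $w_k=1/k$, so that $\bar w\asymp\log L$. We bound the contribution of one read $e^s_r$ to the sum of $F_t$ over all central $t$. Only the period containing $r$ is affected.

Put $\ell:=s-r$. The test for this read contains the closed state $(i,\beta,u)$ only if $\beta\le r<u\le s$. Suppose that also $s\le t$ and $u\in\Lambda_j$ with $(i,j)\in\mathcal P$. Then (9) gives $t-s<3\cdot2^j$ and $\ell\le(t-u)+(u-\beta)<2^{i+1}$.

For fixed $(i,j)$, there are thus at most $3\cdot2^j$ values of $t$. For each of them there are at most $\min\{\ell,2^j\}$ values of $u$, each with at most $2^i$ values of $\beta$. By (11), the read contributes at most
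$$12\gamma\sum_kw_k^2\sum_{j:\ 2^{j+k+1}>\ell}\min\{\ell2^{-j},1\}\ \le\ 12\gamma\sum_kw_k^2(k+3)\ \le\ 24\gamma\bar w .$$
For the first inequality, at most $k+1$ indices in the inner sum have $2^j\le\ell$, and the remaining terms sum to at most $2$. The second inequality uses $k\ge3$.

The average of $\mathbb E[F_t]$ over central times is therefore at most $480\gamma\bar wB$. The right side of (13) is convex in $\mathbb E[F_t]$, so
$$\frac1T\sum_t\mathcal R_t\ge\frac1{10}\cdot\frac{(\gamma L\bar w/2)^2}{5\gamma+1920\gamma\bar wB}\ge\frac{c\,\gamma L^2\bar w}B .$$
This is part 2. □

### Proof of the lower bound in Theorem 5

Use $\lfloor T/(5n)\rfloor$ consecutive periods. Since $T\ge1/\eta\ge5n$, at least $T/10$ times are central. Apply Lemma 2 with uniform $\mu$ and let $\delta\to0$. Proposition 1 gives the two lower bounds $c\eta L$ and $c\eta L(\log L)/B$. Their maximum is at least half their sum, and $L\asymp\log(1/\eta)$. ∎

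### Proof of the lower bound in Theorem 4

*Sample size and concept drift.* This is the standard two-point argument. Let the feature $V_s$ in $S$ be a fair bit, and use the static model $h(u,v)=v$. Let $Y_s$ be $V_s$ flipped independently with probability $\theta_s$. Then $\phi_t(h)=\frac12-\theta_t$. Compare $\theta_s\equiv\frac12$ with
$$\theta_s=\tfrac12+\big(\delta-\varepsilon(t-s)_+\big)_+,\qquad\delta:=\tfrac14\max\{(t+1)^{-1/2},\varepsilon^{1/3}\}.$$
Both instances lie in $\mathcal M(0,\varepsilon)$, and their importances at time $t$ differ by $\delta$. Up to time $t$, the Kullback–Leibler divergence of the second stream from the first is at most $4\delta^2\min\{t+1,1+\delta/\varepsilon\}\le1/2$.

By Pinsker's inequality, their total variation distance is at most $1/2$. On one of the two instances, every explainer therefore errs by at least $\delta/2$ with probability at least $1/4$. This gives the lower bound $c(1/t+\varepsilon^{2/3})$.

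*Model change.* Let $0<\eta\le\eta_0$. If $t<2n$, then $1/t\ge\eta^{4/5}/2\ge c\eta\log(1/\eta)$, and the previous bound suffices. Otherwise take $T=t+3n$ and a single period starting at $t-2n$, so that $t$ is central. Lemma 2 with $\mu$ concentrated at $t$, together with part 1 of Proposition 1, gives the lower bound $c\eta\log(1/\eta)$.

For $\eta\in(\eta_0,1/2]$, the inclusion $\mathcal M(\eta_0,0)\subseteq\mathcal M(\eta,\varepsilon)$ gives a constant lower bound, which suffices. Taking the maximum of the bounds completes the proof. ∎
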